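# Learning Fair Allocations Without a Parametric Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An allocator divides $V$ units of a resource among $G$ groups and observes only how many candidates each deployment reaches. It wants to reach many candidates while keeping a candidate's chance of being reached nearly equal across groups. Elzayn et al. showed that a greedy algorithm learns such an allocation when the numbers of candidates are Poisson. Their bound on the number of rounds is implicit and grows at least as $\epsilon^{-4}$ in the accuracy $\epsilon$.

We remove the parametric assumption and obtain a nearly optimal rate. For $V\ge G$, our algorithm learns near-optimal fair allocations, for all fairness levels at once, in $O(\epsilon^{-2}\log(1/\epsilon)\log(G/\delta))$ rounds with probability $1-\delta$. This holds for arbitrary, possibly correlated, distributions on $\{0,\dots,V\}$ and for Poisson distributions with means at most $V$. Larger means cost an explicit additional factor. We prove that the rate is optimal up to the factor $\log(1/\epsilon)$, even for uncensored Poisson data. We also show that the greedy algorithm can need $e^{\Omega(V)}$ rounds on Poisson instances that our algorithm solves in a constant number.

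## 1 Introduction

Those who distribute a scarce resource usually learn about the need for it from their own deployments. A clinic that uses all of its vaccine doses does not learn how many more it could have used, and a police department sees little of the crime in a district where it sends few officers. Elzayn, Jabbari, Jung, Kearns, Neel, Roth and Schutzman [5] formulated a fairness requirement for such settings: the probability that a candidate receives the resource should be about the same in every group. Censoring makes this requirement hard to verify, because that probability depends on how many candidates went unseen.

Their main result [5, Theorem 3] assumes Poisson candidate counts with means in a known interval $[\lambda_{\min},\lambda_{\max}]$. A greedy maximum likelihood algorithm then estimates every mean to within $\epsilon$ after $\tilde O(\log(G/\delta)/\eta(\epsilon)^2)$ rounds, and its allocation is correspondingly close to fair and optimal. Here $\eta(\epsilon)$ is an average Kullback–Leibler divergence between censored Poisson laws whose means differ by $\epsilon$. Data processing gives $\eta(\epsilon)\le\epsilon^2/\lambda_{\min}$, so the bound is at least of order $\epsilon^{-4}$. Outside one-parameter families, the only method in [5] is brute force, which gives the whole budget to each group in turn and so takes time at least linear in $G$.

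We show that neither a parametric model nor a separate exploration period for each group is needed. When $V\ge G$, the whole allocation problem costs only logarithmic factors more than brute force applied to a single group.

### 1.1 Our Results

The only assumption we make concerns one number per group: the probability that a candidate is reached when the group gets the entire budget. We say that a class of distributions has *tail cost* $\kappa$ if $n$ such deployments determine this number to within about $\sqrt{\kappa/n}$. Arbitrary distributions on $\{0,\dots,V\}$ have $\kappa=1$, and so do Poisson distributions with means at most $V$. Every bounded range of Poisson means has an explicit finite tail cost.

Our main result, Theorem 1, is an efficient algorithm that runs for
$$O\!\left(\kappa\Big(1+\frac GV\Big)\frac{\log(1/\epsilon)\log(G/\delta)}{\epsilon^2}\right)$$
rounds. For every attainable fairness level $\alpha$, it returns an $(\alpha+\epsilon)$-fair allocation whose utility is within $\epsilon V$ of the best $\alpha$-fair one. With no assumption at all on the distributions, the fairness guarantee weakens by at most the largest share of the budget given to one group (Corollary 1).

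The proof rests on a structural fact. Of the $GV$ units that could be assigned to the groups, some set of $O((V+G)\log(1/\epsilon))$ contains a near-optimal allocation for every $\alpha$. We find such a set in $O(\log(G/\delta))$ phases.

Theorem 2 gives a lower bound of $\Omega(\log(G/\delta)/\epsilon^2)$ rounds for small $\delta$. Theorem 3 revisits the greedy algorithm. It improves that algorithm's guarantee to order $\epsilon^{-2}$, and shows that its running time is nevertheless exponential in $\lambda_{\max}$, even when $\lambda_{\max}\le V$.

Unlike the greedy algorithm, ours explores deliberately, and its exploratory deployments need not be fair. Some exploration of this kind is unavoidable for general distributions [5, Theorem 2]. When the counts are small relative to $V$, it can be confined to a small reserve (Remark 2).

### 1.2 Further Related Work

The feedback model comes from the dark pool problem of Ganchev et al. [6], which has no fairness constraint. For that problem, Agarwal et al. [1] use multiplicative weights to obtain regret of order $\sqrt T$ with divisible allocations and $T^{2/3}$ with integral ones. The utility of an allocation can be observed by deploying it, but its fairness cannot, so these methods do not apply directly here. Montanari et al. [11] study censored allocation with parametric thresholds, also without a fairness constraint.

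Donahue and Kleinberg [4] and Mettanant and Fakcharoenphol [10] follow up on [5] by bounding the price of fairness when the distributions are known. Slivkins et al. [12] and Karajgikar et al. [8] characterize when greedy learning succeeds in structured bandits and in finite partial monitoring, with instance-dependent guarantees. We know of no earlier improvement to the learning guarantee of [5].

We borrow two techniques. Our sampling schedule is a form of multilevel Monte Carlo [7], and our weight-doubling argument follows the iterative reweighting method of Clarkson [3].

## 2 Setting

We work in the *precision discovery model* of [5]. There are $G\ge2$ groups and $V\ge1$ units. An allocation $\mathbf v$ is a vector of nonnegative integers, and it is *feasible* if $|\mathbf v|=\sum_iv_i\le V$. In each round the learner deploys a feasible allocation, a vector $(c_1,\dots,c_G)$ of candidate counts is drawn, and the learner observes $\min(v_i,c_i)$ for each $i$. The count vectors are independent and identically distributed across rounds. Within a round, the counts may be arbitrarily dependent.

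We write $(i,u)$ for the $u$th unit given to group $i$. Its *idle probability* is $p_i(u)=\Pr[c_i<u]$. The *utility* of an allocation is
$$\chi(\mathbf v)=\sum_i\mathbb E[\min(v_i,c_i)]=\sum_i\sum_{u=1}^{v_i}\big(1-p_i(u)\big).$$

### 2.1 Allocative Fairness

The *discovery probability* of group $i$ under $v$ units is
$$f_i(v)=\mathbb E\left[\frac{\min(v,c_i)}{c_i}\right].$$
The ratio is left unspecified at $c_i=0$ in [5]. We set it to $1$, since no candidate is then missed. Our proofs use this convention, which has no effect when the counts are positive. Both $p_i$ and $f_i$ are nondecreasing.

**Definition 1.** An allocation $\mathbf v$ is *$\alpha$-fair* if $|f_i(v_i)-f_j(v_j)|\le\alpha$ for all $i,j$. The level $\alpha$ is *attainable* if a feasible $\alpha$-fair allocation exists, and $\mathrm{OPT}(\alpha)$ is then the largest utility of such an allocation. An *$(\alpha,\epsilon)$-solution* is a feasible $(\alpha+\epsilon)$-fair allocation with utility at least $\mathrm{OPT}(\alpha)-\epsilon V$.

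## 3 Learning Fair Allocations

Section 3.1 states our assumption. Section 3.2 shows how to estimate discovery probabilities up to given allocation levels, and Section 3.3 identifies levels that suffice. Section 3.4 gives the algorithm and the main theorem. We drop the group index when discussing a single group.

### 3.1 The Cost of the Unobserved Tail

For integers $1\le v\le L$,
$$f(v)=\sum_{u=v+1}^{L}\frac{v}{u(u-1)}\,p(u)+\frac vL\,f(L).\tag{1}$$
By linearity it suffices to check this for a fixed count $c$. If $c\le L$, the sum telescopes to $v/\max(v,c)-v/L$ and the last term is $v/L$. If $c>L$, the sum vanishes and the last term is $v/c$.

Deploying $L$ units reveals whether $c<u$ for every $u\le L$. Taking $L=V$ in (1) therefore shows that the unobservable part of the distribution matters only through $f(V)$.

**Definition 2.** A class of distributions has *tail cost* $\kappa\ge1$ if, for every $n$, there is an estimator $\phi$ based on $n$ independent copies of $\min(c,V)$ such that
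$$\Pr\left[|\phi-f(V)|>\sqrt{\kappa x/n}\right]\le2e^{-x}$$
for every distribution in the class and every $x\ge1$.

**Lemma 1.**

1. The class of all distributions on $\{0,\dots,V\}$ has tail cost $1$.
2. The Poisson distributions with means at most $\lambda_{\max}$ have tail cost $1$ if $\lambda_{\max}\le V$. For any $\lambda_{\max}$ they have tail cost $4/q$, where $q=\Pr[\mathrm{Poisson}(\lambda_{\max})<V]$.
3. Let $H\ge1$. If any two members of a class satisfy $|f(V)-\tilde f(V)|\le H\max_{u\le V}|p(u)-\tilde p(u)|$, then the class has tail cost $9H^2$.

The proofs of this lemma and the next are in Appendix A. From now on, the marginal distribution of each $c_i$ belongs to a known class with tail cost $\kappa$.

### 3.2 Estimating Discovery Probabilities

A *probe* of size $L$ gives $L$ units to one group for one round. Probes of different groups can share a round. In (1), the values $p(u)$ with $u>4^kv$ have total weight at most $4^{-k}$. They can therefore be estimated coarsely, and large probes are needed only rarely.

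**Algorithm 1: $\mathrm{Survey}(\mathbf b,n)$**

*Input:* levels $\mathbf b\in\{1,\dots,V\}^G$, which need not be feasible, and $n=8^J$ for an integer $J\ge0$.

For each group $i$:

1. Let $L_k=\min(V,4^kb_i)$. Let $m$ be the smaller of $J$ and the first $k$ with $L_k=V$.
2. For $k=0,\dots,m$, make $n/8^k$ probes of size $L_k$.
3. For $u\le L_m$, take the first $k$ with $u\le L_k$. Let $\hat p_i(u)$ be the fraction of the probes of size $L_k$ that returned less than $u$.
4. Set $\hat f_i(0)=\hat p_i(1)$. For $1\le v\le b_i$, compute $\hat f_i(v)$ from (1) with $L=L_m$ and $\hat p_i$ in place of $p$. In place of $f(L)$, use the estimator $\phi$ applied to the probes of size $V$ if $L_m=V$, and use $0$ otherwise.
5. Replace $\hat f_i$ by its running maximum.

Let $E_i$ be the largest error of $\hat p_i$ on $\{1,\dots,b_i\}$ and of $\hat f_i$ on $\{0,\dots,b_i\}$.

**Lemma 2.** The probes of $\mathrm{Survey}(\mathbf b,n)$ can be scheduled in advance in at most $2n+4n|\mathbf b|/V$ feasible rounds. There is an absolute constant $A\ge1$ such that, for every $i$ and every $x\ge1$,
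$$\Pr\left[E_i>A\sqrt{\kappa x/n}\right]\le6e^{-x}\qquad\text{and}\qquad\mathbb E[E_i]\le A\sqrt{\kappa/n}.$$

### 3.3 Envelopes

A survey with every $b_i=V$ is brute force. To do better, we need a reason to ignore the units beyond $b_i$. It is enough that there be more than $V$ surveyed units that are about as useful and do not have a much higher discovery probability.

**Definition 3.** Fix $\xi>0$. A unit $(j,u)$ *dominates* $(i,v)$ if
$$p_j(u)\le p_i(v)+2\xi\qquad\text{and}\qquad f_j(u)\le f_i(v)+3\xi.$$
A vector $\mathbf b\in\{1,\dots,V\}^G$ is a *$\xi$-envelope* if, whenever $b_i<V$, the unit $(i,b_i)$ is dominated by more than $V$ units $(j,u)$ with $1\le u\le b_j$.

We allow $j=i$. Domination is preserved when $u$ decreases or $v$ increases.

**Lemma 3.** Let $\mathbf b$ be a $\xi$-envelope and let $\mathbf w$ be feasible and $\alpha$-fair. Then there is a feasible $(\alpha+6\xi)$-fair allocation $\mathbf w'\le\mathbf b$ with $\chi(\mathbf w')\ge\chi(\mathbf w)-2\xi V$.

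*Proof.* Let $\tau$ and $\beta$ be the smallest and largest of the values $f_i(w_i)$. Start from $w'_i=\min(w_i,b_i)$.

Suppose $w_i>b_i$. Then $b_i<V$, and since $|\mathbf w|\le V$, some unit $(j,u)$ dominating $(i,b_i)$ has $u>w_j$. Hence
$$\tau\le f_j(w_j)\le f_j(u)\le f_i(b_i)+3\xi.$$
So every discovery probability under $\mathbf w'$ lies in $[\tau-3\xi,\beta]$.

Now replace the removed units one at a time. Consider a removed unit $(i,v)$, so that $b_i<v\le w_i$. The current $\mathbf w'$ has fewer than $V$ units, so some $(j,u)$ with $w'_j<u\le b_j$ dominates $(i,b_i)$. Then so does $(j,w'_j+1)$, and we add this unit. Its idle probability is at most $p_i(v)+2\xi$. The discovery probability of group $j$ rises to at most $f_i(b_i)+3\xi\le\beta+3\xi$.

At the end, $|\mathbf w'|=|\mathbf w|$ and all discovery probabilities lie in $[\tau-3\xi,\beta+3\xi]$. Each replacement has lost at most $2\xi$ in utility. ∎

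To see why small envelopes exist, define the *gap*
$$d(v)=f(v)-p(v)=\mathbb E\left[\frac vc\,;\ c\ge v\right]\in[0,1].$$
Separating the events $c<v$ and $c\ge v$ gives
$$f(u)\le p(v)+\frac uv\,d(v)\qquad\text{for }1\le u\le v.\tag{2}$$
Suppose two groups have gaps within a constant factor of each other at their current levels. By (2), a constant fraction of the units of the less idle group dominate the last unit of the other. Thus, among groups with comparable gaps, only the least idle ones, of total size $O(V+G)$, need further exploration. There are only $O(\log(1/\xi))$ scales of gap to consider.

### 3.4 The Learning Algorithm

Algorithm 2 keeps a weight for each group and surveys the groups at levels proportional to their weights. It sorts them into buckets by gap and doubles the weights of the least idle groups in each bucket.

**Algorithm 2: Learning fair allocations for all $\alpha$**

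*Input:* $\epsilon$, $\delta$, $V$ and $\kappa$.

Set $\xi=\epsilon/10$, $N=V+G$, $K=1+\lceil\log_2(1/\xi)\rceil$, $B=512KN$ and $S=\lceil32\ln(2G/\delta)\rceil$. Let $n_0$ and $n_1$ be the least powers of $8$ with
$$n_0\ge\kappa(4000A/\xi)^2,\qquad n_1\ge\kappa(A/\xi)^2\ln(12G/\delta).$$

1. Set $\omega_i=1$ for every group.
2. In each phase $s=1,\dots,S$:
   - (a) Set $v_i=\min\big(V,\lceil B\omega_i/\sum_j\omega_j\rceil\big)$. Call this the *size* of group $i$.
   - (b) Run $\mathrm{Survey}(\mathbf v,n_0)$ and set $\hat d_i=\min(1,\hat f_i(v_i)-\hat p_i(v_i))$. Put $i$ in bucket $k$, where $k\in\{0,\dots,K-1\}$ is least with $\hat d_i\le2^k\xi$. Let $W_k$ be the total size of bucket $k$.
   - (c) Run $\mathrm{Survey}(\mathbf v,n_0)$ again, and let $\tilde p_i$ be the new estimate of $p_i(v_i)$. Sort each bucket by increasing $\tilde p_i$.
   - (d) In each bucket $k$, take the longest prefix of total size at most
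   $$Q_k=16N+W_k/32+2^{-k}B/64.$$
   Double $\omega_i$ for every group in this prefix with $v_i<V$.
3. Let $\bar v_i$ be the average size of group $i$ over the phases. Set $b_i=\min(V,\lceil4\bar v_i\rceil)$ and run $\mathrm{Survey}(\mathbf b,n_1)$.
4. Given $\alpha$, return an allocation $\hat{\mathbf v}^\alpha$ maximizing $\hat\chi(\mathbf v)=\sum_i\sum_{u=1}^{v_i}(1-\hat p_i(u))$ over the feasible $\mathbf v\le\mathbf b$ that satisfy $|\hat f_i(v_i)-\hat f_j(v_j)|\le\alpha+8\xi$ for all $i,j$, if there are any.

Step 4 takes time polynomial in $G$ and $V$, by the method of [5, Algorithm 1]. There are at most $G(V+1)$ choices for the largest value of $\hat f_i(v_i)$. Each choice confines every $v_j$ to an interval, because $\hat f_j$ is nondecreasing. One starts at the lower endpoints and adds available units in order of increasing $\hat p$. This is optimal because $\hat p_j$ is nondecreasing on $\{1,\dots,b_j\}$.

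**Theorem 1.** Let $\epsilon,\delta\in(0,1/2]$, and suppose that the marginal candidate distributions belong to a known class with tail cost $\kappa$. Algorithm 2 uses
$$O\!\left(\kappa\Big(1+\frac GV\Big)\frac{\log(1/\epsilon)\log(G/\delta)}{\epsilon^2}\right)$$
rounds, where the implied constant is absolute. With probability at least $1-\delta$, the allocation $\hat{\mathbf v}^\alpha$ is an $(\alpha,\epsilon)$-solution simultaneously for every attainable $\alpha$.

**Remark 1.** The greedy algorithm of [5] gives every group at least one unit, so it requires $V\ge G$. In that case $1+G/V\le2$. By Lemma 1, Theorem 1 applies to every Poisson instance covered by [5, Theorem 3]. To avoid any fairness violation, one can use $\hat{\mathbf v}^{\alpha-\epsilon}$ whenever $\alpha-\epsilon$ is attainable.

**Remark 2.** Suppose that all counts are at most a known integer $R\le V$. A probe of size $L$ can then be replaced by one of size $\min(L,R)$ without changing its outcome. The scheduling argument of Lemma 2 applies with capacity $R$. Hence the algorithm can run on a reserve of $R$ units, with its bound on rounds multiplied by $V/R$. The other $V-R$ units may be deployed in any way, since extra units only reveal more.

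### Proof of Theorem 1

We first show that no group is doubled often. We then show that a group that is not doubled is usually dominated by many units. Averaging over the phases gives an envelope, and Lemma 3 completes the proof. In every phase, $|\mathbf v|\le B+G\le2B$.

**Growth of the Weights**

**Lemma 4.** Each group is doubled in at most $S/4$ phases.

*Proof.* A doubled group has $v_i<V$, so its share of the total weight is at most $v_i/B$. The groups doubled in one phase have total size at most
$$\sum_kQ_k\le16NK+\frac{2B}{32}+\frac{2B}{64}=\frac B8.$$
The total weight therefore grows by a factor of at most $9/8$ per phase. A group doubled $U$ times satisfies $2^U\le G(9/8)^S$. Hence $U\le\log_2G+0.17S\le S/4$. ∎

**Accuracy of a Phase**

Within a phase, write $p_j=p_j(v_j)$ and $d_j=d_j(v_j)$. Let $k$ be the bucket of group $i$. Call the phase *good for $i$* if the following hold:

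- (i) $|\hat d_i-d_i|\le\xi$ and $|\tilde p_i-p_i|\le\xi$;
- (ii) $\sum_{j=1}^Gv_j|\hat d_j-d_j|\le\xi B/64$;
- (iii) $\sum_{j\text{ in bucket }k}v_j|\tilde p_j-p_j|\le\xi W_k/32$.

**Lemma 5.** With probability at least $1-\delta/2$, every group has at most $S/4$ phases that are not good for it.

*Proof.* Condition on the history before a phase. By Lemma 2, $\mathbb E|\hat d_j-d_j|\le\xi/2000$ for every $j$. Also $\mathbb E|\tilde p_j-p_j|\le\xi/4000$, and this remains true after conditioning on the first survey, which determines the buckets.

By Markov's inequality, (i), (ii) and (iii) fail with probability at most $1/1000$, $64/1000$ and $8/1000$, respectively. These sum to less than $1/8$. No independence between groups is used.

By the Azuma–Hoeffding inequality, more than $S/4$ phases fail to be good for $i$ with probability at most $e^{-2S/64}\le\delta/(2G)$. A union bound over the groups finishes the proof. ∎

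**Lemma 6.** Suppose a phase is good for $i$, that $v_i<V$, and that $i$ is not doubled. Then $(i,v_i)$ is dominated by more than $4V$ units $(j,u)$ with $u\le v_j$.

*Proof.* Let $k$ be the bucket of $i$. Since $i$ lies beyond the selected prefix, the groups up to and including $i$ in this bucket have total size greater than $Q_k$.

Discard those with $|\hat d_j-d_j|>2^k\xi$. By (ii), their total size is at most $2^{-k}B/64$. Also discard those with $|\tilde p_j-p_j|>\xi$. By (iii), their total size is at most $W_k/32$. The remaining groups have total size greater than $16N$.

Each remaining group $j$ satisfies
$$p_j\le\tilde p_j+\xi\le\tilde p_i+\xi\le p_i+2\xi\qquad\text{and}\qquad d_j\le2^{k+1}\xi.$$
Moreover, $2^{k-1}\xi\le d_i+\xi$. For $k=0$ this holds because $d_i\ge0$. For $k\ge1$ it follows from $\hat d_i>2^{k-1}\xi$ and (i).

For $1\le u\le v_j/4$, inequality (2) now gives
$$f_j(u)\le p_j+d_j/4\le(p_i+2\xi)+(d_i+\xi)=f_i(v_i)+3\xi.$$
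Also $p_j(u)\le p_j\le p_i+2\xi$, so each such unit dominates $(i,v_i)$. Summing over the remaining groups, their number is $\sum_j\lfloor v_j/4\rfloor>4N-G>4V$. ∎

**The Averaged Levels Form an Envelope**

**Lemma 7.** We always have $|\mathbf b|\le5B$. On the event of Lemma 5, $\mathbf b$ is a $\xi$-envelope.

*Proof.* The first claim follows from $|\mathbf b|\le4(B+G)+G$.

Fix $i$ with $b_i<V$, and write $v_j^s$ for the size of group $j$ in phase $s$. Since $b_i\ge4\bar v_i$, at most $S/4$ phases have $v_i^s>b_i$. By Lemmas 4 and 5, there are therefore at least $S/4$ phases that are good for $i$, do not double $i$, and have $v_i^s\le b_i$.

The units $(j,u)$ with $u\le V$ that dominate $(i,b_i)$ form an initial segment $1\le u\le D_j$, possibly empty. In each of the phases just identified, Lemma 6 gives $\sum_j\min(v_j^s,D_j)>4V$. Since $b_j\ge\bar v_j$ and $\min(\cdot,D_j)$ is concave,
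$$\sum_j\min(b_j,D_j)\ge\frac1S\sum_{s=1}^S\sum_j\min(v_j^s,D_j)>V.$$
This is the envelope condition for $i$. ∎

**Fairness and Utility of the Allocation**

Apply Lemma 2 with $x=\ln(12G/\delta)$. With probability at least $1-\delta/2$, the final survey has $E_i\le\xi$ for every $i$. Assume this event and the event of Lemma 5. Neither depends on $\alpha$. Every feasible $\mathbf v\le\mathbf b$ then satisfies $|\hat\chi(\mathbf v)-\chi(\mathbf v)|\le\xi V$.

Let $\alpha$ be attainable, and apply Lemma 3 to an optimal $\alpha$-fair allocation. The resulting $\mathbf w'$ is $(\alpha+6\xi)$-fair, so it satisfies the constraints of Step 4. Hence $\hat{\mathbf v}^\alpha$ exists. Those constraints make it $(\alpha+10\xi)$-fair, and
$$\chi(\hat{\mathbf v}^\alpha)\ge\hat\chi(\mathbf w')-\xi V\ge\chi(\mathbf w')-2\xi V\ge\mathrm{OPT}(\alpha)-4\xi V.$$

Finally, Lemmas 2 and 7 bound the number of rounds by $O\big((Sn_0+n_1)(1+B/V)\big)$. Substituting the parameters proves Theorem 1. ∎

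### 3.5 Arbitrary Distributions

The algorithm also has a guarantee when nothing is known about the tails. For a feasible allocation, let
$$\rho(\mathbf v)=\max_i\frac{v_i}{V}\Pr[c_i>V].$$
This is small if counts rarely exceed the entire budget. It is also small if no group receives a large share of the budget, whatever the tails are.

**Corollary 1.** Run Algorithm 2 with $\kappa=1$ and $\phi\equiv1$ on arbitrary candidate distributions. With probability at least $1-\delta$, the following holds for every $\alpha$ and every feasible $\mathbf w$ that is $(\alpha-\rho(\mathbf w))$-fair. The allocation $\hat{\mathbf v}^\alpha$ is $(\alpha+\epsilon+\rho(\hat{\mathbf v}^\alpha))$-fair, and $\chi(\hat{\mathbf v}^\alpha)\ge\chi(\mathbf w)-\epsilon V$.

*Proof.* Replacing each $c_i$ by $\min(c_i,V)$ changes neither the observations nor the utility of any feasible allocation. By (1), it increases $f_i(v_i)$ by $(v_i/V)(1-f_i(V))$, which lies in $[0,\rho(\mathbf v)]$. This also holds when $v_i=0$. Apply Theorem 1 to the truncated counts. ∎

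## 4 A Nearly Matching Lower Bound

The dependence on $\log(G/\delta)/\epsilon^2$ in Theorem 1 is necessary even for Poisson counts and even without censoring. The instances below have $\kappa=1$ and $G/V\le4/3$.

**Theorem 2.** There are absolute constants $\alpha,\epsilon_0>0$ with the following property. Let $G\ge3$, $V=3\lfloor(G-1)/2\rfloor$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/2$. Consider the instances with independent Poisson counts of mean at most $3$ in which $\alpha$ is attainable. Suppose a learner observes $T$ uncensored rounds and, on each such instance, returns a feasible $(\alpha+\epsilon)$-fair allocation with probability at least $1-\delta$. Then
$$T\ge\frac{1}{113\,\epsilon^2}\ln\frac{G}{32\delta}.$$

*Proof.* Let $h_v(\lambda)$ denote $f(v)$ for a Poisson count with mean $\lambda$. For bounded $\psi$ we have $\frac{d}{d\lambda}\mathbb E\psi(c)=\mathbb E[\psi(c+1)-\psi(c)]$. Hence, for $v\ge1$,
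$$h_v'(\lambda)=-\sum_{k\ge v}\frac{v}{k(k+1)}\Pr[c=k].\tag{3}$$
In particular, $h_1'(\lambda)\le-\lambda e^{-\lambda}/2\le-1/14$ on $[2,3]$.

Set $\alpha=h_2(2)-h_1(2)>0$ and $\mu=2+15\epsilon$. If $\epsilon_0$ is small enough, then $\mu\le3$ and
$$h_0(2)<h_1(2)-\epsilon,\qquad h_1(\mu)<h_1(2)-\epsilon,\qquad h_1(2)\le h_2(\mu)\le h_2(2).\tag{4}$$

Form $M=\lfloor(G-1)/2\rfloor\ge G/4$ pairs of groups. In each pair, an independent fair coin makes one group *heavy*, with mean $\mu$, and the other *light*, with mean $2$. The one or two remaining groups have mean $-\ln h_2(2)\in(0,2)$. Their discovery probability is $h_2(2)$ when they receive nothing.

Giving two units to each heavy group and one to each light group is feasible, and it is $\alpha$-fair by (4). Conversely, the unpaired groups always have discovery probability at least $h_2(2)$. An $(\alpha+\epsilon)$-fair allocation must therefore give every group discovery probability at least $h_1(2)-\epsilon$. By (4), each heavy group needs at least two units and each light group at least one. This exhausts the budget, so a successful learner identifies all $M$ coins.

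For one pair and one round, the Kullback–Leibler divergence between the two possibilities is $(\mu-2)\ln(\mu/2)\le113\epsilon^2$. The Bretagnolle–Huber inequality [2] states that a test between two equally likely hypotheses at divergence $D$ errs with probability at least $e^{-D}/4$. The Bayes error $r$ for one coin is thus at least $e^{-113T\epsilon^2}/4$.

The pairs are independent, so the best probability of identifying all the coins is $(1-r)^M$. For this to be at least $1-\delta$, we need $Mr\le-\ln(1-\delta)\le2\delta$. Rearranging gives the claim. ∎

## 5 The Greedy Algorithm

We return to Poisson counts with means in $[\lambda_{\min},\lambda_{\max}]$, where $\lambda_{\min}>0$ and $V\ge G$. The greedy algorithm [5, Algorithm 2] starts by giving $\lfloor V/G\rfloor$ units to each group. After each round it computes maximum likelihood estimates $\hat\lambda_i$ in this interval and chooses an optimal $\alpha$-fair allocation for them. If that allocation leaves a group with nothing, it deploys the previous one again.

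**Theorem 3.**

1. After $t\ge8e^{\lambda_{\max}}\epsilon^{-2}\ln(2G/\delta)$ rounds of the greedy algorithm, with probability at least $1-\delta$, every $\hat\lambda_i$ is within $\epsilon$ of the true mean.
2. Let $V$ be a sufficiently large multiple of $14$. Take $G=2$, true means $(3V/4,V)$, parameter interval $[V/2,V]$ and $\alpha=\epsilon=1/20$. Then $\alpha$ is attainable. However, with probability at least $1/2$, none of the first $\lfloor e^{V/24}/4\rfloor$ outputs of the greedy algorithm is $(\alpha+\epsilon)$-fair.

The instance in part 2 has $\kappa=1$, so Algorithm 2 solves it in a number of rounds independent of $V$. No sharper analysis of the greedy algorithm could therefore yield Theorem 1.

*Proof.* Part 1 uses the classical square-root likelihood ratio argument. Fix a group with true mean $\lambda$. Its log-likelihood is concave in the parameter. This is immediate for uncensored observations. For a censored observation, $\Pr_\lambda[c\ge v]$ is the distribution function at $\lambda$ of a $\mathrm{Gamma}(v,1)$ variable, and it is log-concave because the density is.

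If $\hat\lambda>\lambda+\epsilon$, then $\mu=\lambda+\epsilon$ lies in the parameter interval. By concavity, the likelihood ratio $\Lambda_t$ of $\mu$ to $\lambda$ is then at least $1$.

Given the past, let $P_\lambda$ and $P_\mu$ be the two laws of the next observation. The square root of their ratio has conditional mean
$$1-\frac12\sum_o\Big(\sqrt{P_\lambda(o)}-\sqrt{P_\mu(o)}\Big)^2\le1-\frac12\big(e^{-\lambda/2}-e^{-\mu/2}\big)^2\le1-\frac{e^{-\lambda_{\max}}\epsilon^2}{8}.$$
Here we kept only the term $o=0$, which is uncensored because the group receives at least one unit. Hence $\Pr[\Lambda_t\ge1]\le\mathbb E\sqrt{\Lambda_t}\le\delta/(2G)$. The case $\hat\lambda<\lambda-\epsilon$ is the same, and a union bound proves part 1.

For part 2, let $V\to\infty$. By the law of large numbers, both discovery probabilities under $(3V/7,4V/7)$ tend to $4/7$, so $\alpha$ is attainable. Under $(V/2,V/2)$ they tend to $2/3$ and $1/2$, so this allocation is not $1/10$-fair.

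The greedy algorithm starts at $(V/2,V/2)$. As long as every observation equals $V/2$, both likelihoods are strictly increasing and both estimates equal $V$. For these estimates, $(V/2,V/2)$ is exactly fair. It is also the unique maximizer of utility, since Poisson idle probabilities are strictly increasing and less than $1$. The algorithm therefore chooses it again.

The Poisson tail bound $\Pr[c\le\lambda-a]\le e^{-a^2/(2\lambda)}$ shows that a round contains a count below $V/2$ with probability at most $2e^{-V/24}$. A union bound over the rounds proves part 2. ∎

## 6 Conclusion and Future Directions

Fair allocations can be learned from censored observations without a parametric model. When $V\ge G$ and the counts are bounded by the budget, the worst-case number of rounds is within a factor $O(\log(1/\epsilon))$ of what uncensored Poisson data would require.

We do not know whether this last factor is necessary. Our constants are large and have not been optimized, and we have not evaluated the algorithm empirically. It would also be interesting to find small envelopes for other discovery models, or for the ratio-of-expectations notion of fairness in [4].

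## A Omitted Details from Section 3

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality in the form proved by Massart [9]. The empirical distribution function of $n$ independent samples has uniform error greater than $\sqrt{x/(2n)}$ with probability at most $2e^{-x}$.

### A.1 Omitted Details from Section 3.1

*Proof of Lemma 1.* For part 1, $f(V)=1$, so we take $\phi\equiv1$.

For part 2, let $\pi(\lambda)=\Pr_\lambda[c<V]$ and $h(\lambda)=f(V)$. The function $\pi$ decreases strictly from $1$ to $q$ on $[0,\lambda_{\max}]$, and $|\pi'|=\Pr[c=V-1]$. Let $\hat\pi$ be the empirical frequency of the event $c<V$. Clip it to $[q,1]$ and apply $h\circ\pi^{-1}$ to obtain $\phi$. Clipping only moves $\hat\pi$ toward $\pi$.

In formula (3) with $v=V$, the coefficients $V/(k(k+1))$ sum to $1$, and each is at most $1/V$.

If $\lambda\le V$, the Poisson probabilities are nonincreasing from $V-1$ onward, so $|h'|\le|\pi'|$. When $\lambda_{\max}\le V$, this gives $|\phi-h|\le|\hat\pi-\pi|$. Hoeffding's inequality then gives tail cost $1$.

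If $\lambda>V$, the probabilities increase on $\{0,\dots,V-1\}$, so $|\pi'|\ge\pi/V$ and $|h'|\le1/V\le|\pi'|/\pi$. Thus throughout $[0,\lambda_{\max}]$,
$$|h'|\le\frac{|\pi'|}{\pi}\le\frac{2}{\sqrt q}\,\big|(\sqrt\pi)'\big|,\qquad\text{so}\qquad|\phi-h|\le\frac2{\sqrt q}\,\big|\sqrt{\hat\pi}-\sqrt\pi\big|.$$
The binary relative entropy satisfies $\mathrm{kl}(a,\pi)\ge(\sqrt a-\sqrt\pi)^2$. Chernoff's bound therefore gives $\Pr\big[|\sqrt{\hat\pi}-\sqrt\pi|>\sqrt{x/n}\big]\le2e^{-x}$, and the tail cost is $4/q$.

For part 3, measure distance by $\max_{u\le V}|p(u)-\tilde p(u)|$. Choose a member of the class whose distance from the empirical distribution is within $n^{-1/2}$ of the infimum, and let $\phi$ be its value of $f(V)$. By the DKW inequality, with probability at least $1-2e^{-x}$ this member is within $2\sqrt{x/(2n)}+n^{-1/2}\le3\sqrt{x/n}$ of the truth. The error of $\phi$ is then at most $3H\sqrt{x/n}$. ∎

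### A.2 Omitted Details from Section 3.2

*Proof of Lemma 2.* We first schedule the probes. Each group has at most $2n$ of them, and their total size over all groups is at most
$$\sum_i\sum_{k\ge0}n8^{-k}4^kb_i=2n|\mathbf b|.$$
Call a round *full* if it uses more than $V/2$ units. There are at most $4n|\mathbf b|/V$ full rounds.

Give each probe larger than $V/2$ its own round, which is full. Pack the other probes round by round. In each round, choose a maximal set of pending probes that has total size at most $V$ and contains at most one probe per group. Consider a group that is probed in the last of these rounds. By maximality, it is probed in every round that is not full. So at most $2n$ rounds are not full, which proves the bound on rounds.

The schedule is fixed in advance, and the probes of one group occupy distinct rounds. They therefore see independent copies of that group's count.

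Now fix a group, and let $\Delta_k$ be the uniform error of the empirical distribution function of its probes of size $L_k$. By the DKW inequality and Definition 2, except with probability $2e^{-x}\sum_{k\ge0}e^{-k}+2e^{-x}\le6e^{-x}$, we have
$$\Delta_k\le\sqrt{\frac{8^k(x+k)}{2n}}\quad\text{for all }k\le m,\qquad\text{and}\qquad|\phi-f(V)|\le\sqrt{\frac{8^m\kappa x}{n}}\quad\text{if }L_m=V.$$
Assume these bounds. The estimates $\hat p(u)$ for $u\le b_i$, and the estimate $\hat f(0)$, have error at most $\Delta_0$.

Let $1\le v\le b_i$. In (1), the coefficients with $u\le L_0$ sum to at most $1$. For $1\le k\le m$, those with $L_{k-1}<u\le L_k$ sum to at most $v/L_{k-1}\le4^{1-k}$. The sum in (1) therefore has error at most
$$\sum_{k=0}^m4^{1-k}\Delta_k\le4\sum_{k\ge0}2^{-k/2}\sqrt{\frac{x+k}{2n}}=O\big(\sqrt{x/n}\big).$$

It remains to bound the error in the last term of (1). If $L_m=V$, then $v/V\le4^{1-m}$, and the error is at most $4^{1-m}\sqrt{8^m\kappa x/n}\le4\sqrt{\kappa x/n}$. If $L_m<V$, then $m=J$, and the error is at most $v/L_m\le4^{-J}\le n^{-1/2}$.

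Since $f$ is nondecreasing, taking the running maximum of $\hat f$ does not increase its uniform error. This proves the tail bound on $E_i$. Integrating it, and enlarging $A$ if necessary, gives the bound on $\mathbb E[E_i]$. ∎
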